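# A SHORT PROOF OF THE LOWER BOUND FOR DENIABLE GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group testing algorithm is δ-deniable if every defective individual can point to δ other defective sets that explain the test results and leave that individual out. This protection inflates the set of suspects by a factor Δ, called the accuracy. The paper *Deniable Group Testing* shows that monotonic algorithms have $\Delta\ge\log(\delta+1)+1$ under binary feedback, and $\Delta\ge(\delta+1)/\ell$ under ℓ-capped feedback with $2\le\ell\le\delta$. We derive both bounds from one short argument, which examines the run of the algorithm when nobody is defective. The argument needs no monotonicity, and it raises the second bound to $\Delta\ge\delta+1$ for every $\ell\ge2$. We also shorten the analysis of that paper's GROUPING algorithm, and show that it attains the new bound when $2\le\ell<\delta$ and $\delta+1$ divides the population size.

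## 1 INTRODUCTION

In group testing (Dorfman, 1943), one searches for the defective members of a population by testing pools of individuals. When defectiveness is sensitive information, an exact answer may be undesirable. Anonymous (2026) therefore proposed *deniable group testing*, in which the results must narrow down the suspects while leaving each of them δ ways to deny being defective.

How many suspects must remain? The main theorem of that paper (its Theorem 3) gives a lower bound for *monotonic* algorithms. For these, enlarging the defective set never shortens the vector of answers or lowers any of its entries. The theorem states that their worst-case accuracy satisfies

$$
\Delta\ge\log(\delta+1)+1\quad\text{for }\ell=1,
\qquad
\Delta\ge\frac{\delta+1}{\ell}\quad\text{for }2\le\ell\le\delta. \tag{1}
$$

Our proof of (1) rests on one observation. An algorithm that keeps hearing the answer 0 must eventually place all remaining suspects in a single test. That test counts the *entire* defective set, up to the cap ℓ.

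### 1.1 OUR CONTRIBUTION

**Lower bound.** Theorem 2 implies (1), and its proof takes two short paragraphs starting from the definitions. The proof uses no order on feedback vectors, no unions of defective sets and no auxiliary lemma. One input serves for all values of ℓ. As a result, the theorem covers every deterministic algorithm, and the division by ℓ disappears.

**Grouping algorithm.** We reprove the other theorem of Anonymous (2026) in two steps (our Theorem 1). The proof also applies to caps $2\le\ell<\delta$, where it matches Theorem 2. Smaller groups give a matching result for binary feedback. The lower bound does not depend on this part, so Section 5 can be read directly after Section 3.

## 2 RELATED WORK

The only earlier proof of (1) that we know of is in Appendix B of Anonymous (2026). It chooses a singleton $\{x\}$ whose feedback vector is minimal in the position-wise order, and considers δ sets that allow $x$ to deny. For $\ell=1$, it counts the nonempty subsets of their union. For $\ell\ge2$, it proceeds in two stages. First, it shows that the δ sets are singletons: by monotonicity, two elements of one set would have nonzero feedback vectors below that of $\{x\}$ and with disjoint supports, contradicting minimality. Second, it computes the feedback of a union of ℓ of these singletons and of the union of all δ, and applies the accuracy condition to the former.

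We keep two ideas from that proof: the count of nonempty subsets, and the aim of finding a singleton that can be confused only with singletons. Our choice of $x$ makes the first stage immediate, and applying accuracy to $\{x\}$ itself removes the second. Following the all-zero branch of an algorithm is a standard device, familiar from the decision tree lower bound for OR (see Buhrman & de Wolf, 2002).

The GROUPING algorithm, and the idea of exchanging defectives within a group, are also due to Anonymous (2026). Disjunct matrices and their decoder go back to Kautz & Singleton (1964). Group testing with limited feedback is studied by Klonowski et al. (2022).

Other notions of privacy in pooled testing include secrecy against an eavesdropper (Cohen et al., 2016) and differential privacy (Gonen et al., 2025). A deterministic relative is discreet coin weighing, where the number of fake coins must be demonstrated without exposing any coin (Diaco & Khovanova, 2015). Our proofs do not rely on any result from these works.

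## 3 FORMAL MODEL

We use the model of Anonymous (2026). Let $n,D,\delta,\ell$ be positive integers, and let $N$ be a set of $n$ elements. Logarithms are to base 2. A set $S\subseteq N$ is ***admissible*** if $|S|\le D$. In particular, the empty set is admissible.

A ***query*** is a set $Q\subseteq N$. When the defective set is $S$, its ***ℓ-capped*** answer is $\min\{|Q\cap S|,\ell\}$. The case $\ell=1$ is binary feedback. Algorithms are deterministic and ask finitely many queries. The answers received so far determine whether the algorithm stops and, if not, what it asks next. An algorithm is ***non-adaptive*** if its queries are fixed beforehand.

The ***feedback vector*** $F(S)$ lists the answers on input $S$. Put

$$
A(S)=\{S'\text{ admissible}: F(S')=F(S)\},
\qquad
U(S)=\bigcup_{S'\in A(S)}S'.
$$

Thus $U(S)$ is the set of elements still under suspicion after the tests. An algorithm solves **$(\delta,\Delta)$-DGT** if every admissible $S$ satisfies both of the following conditions.

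**Deniability.** For each $x\in S$, at least δ members of $A(S)$ avoid $x$.

**Accuracy.** $|U(S)|\le\Delta\,|S|$.

This is worst-case accuracy, the notion for which (1) was proved.

## 4 GROUPING ALGORITHM

**Algorithm.** Split $N$ into groups of size $b$, where $b\mid n$. Fix queries that are unions of groups and are *$D$-disjunct*: given a group and at most $D$ other groups, some query contains the former and none of the latter. Querying each group separately is one such choice. GROUPING asks these queries and marks the elements that occur in no query answered 0.

**Theorem 1.** *Let $b=\delta+1$ divide $n$, and suppose that $\ell=1$ or $\ell<\delta$. Then GROUPING solves $(\delta,\delta+1)$-DGT non-adaptively. On each admissible input $S$ it marks exactly $U(S)$, and the accuracy bound is attained.*

The case $\ell=1$ is Theorem 1 of Anonymous (2026).

*Proof. Step 1: accuracy.* Let $H(S)$ be the union of the groups that meet $S$. Such a group lies in no query answered 0. Every other group lies in one, by disjunctness. So $H(S)$ is the marked set, and is therefore determined by $F(S)$. Hence each $S'\in A(S)$ satisfies $S'\subseteq H(S')=H(S)$. It follows that $U(S)\subseteq H(S)$ and $|U(S)|\le b|S|$.

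*Step 2: deniability.* Let $G$ be a group meeting $S$, and put $c=\min\{|S\cap G|,\ell\}$. Replace $S\cap G$ by any $c$-element subset of $G$. The defective set does not grow, and the number of defectives in $G$ either stays the same or drops to ℓ. Every query contains $G$ or is disjoint from it, so no answer changes. The new set thus belongs to $A(S)$.

A given $x\in S\cap G$ is avoided by $\binom{\delta}{c}$ of these sets. This number is at least δ, because $c=1$ or $1\le c<\delta$. The sets also cover $G$, so $U(S)=H(S)$. In particular, $|U(S)|=\delta+1$ whenever $|S|=1$. □

**Extension: smaller groups for binary feedback.** Let $\ell=1$ and $b=\lceil\log(\delta+1)\rceil+1$. If $b\mid n$ and $D\ge b-1$, then GROUPING solves $(\delta,b)$-DGT.

Indeed, Step 1 holds for every $b$. For deniability, number the elements of each group from 1 to $b$. Suppose that $S$ meets $k$ groups and that $x\in S$ has number $a$. Given a nonempty $T\subseteq\{1,\dots,b\}\setminus\{a\}$, write the $k$ groups in one list and the members of $T$ in another. Repeat entries in the shorter list until both have length $\max\{k,|T|\}\le D$. Each position now specifies an element, by its group and its number.

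These elements form an admissible set that meets the same groups as $S$, and so has the same binary feedback. The set uses exactly the numbers in $T$. Varying $T$ therefore gives $2^{b-1}-1\ge\delta$ distinct members of $A(S)$ that avoid $x$.

## 5 LOWER BOUND

**Theorem 2.** *Every deterministic algorithm, adaptive or not, that solves $(\delta,\Delta)$-DGT under ℓ-capped feedback satisfies*

$$\Delta\ge\log(\delta+1)+1.$$

*If $\ell\ge2$, it satisfies*

$$\Delta\ge\delta+1.$$

*Proof.* Let $Q_1,\dots,Q_t$ be the queries asked on input $\emptyset$, all of which are answered 0. They cover $N$, since an uncovered element $y$ would have $F(\{y\})=F(\emptyset)$, whereas accuracy requires $U(\emptyset)=\emptyset$. Take the least $i$ with $Q_1\cup\dots\cup Q_i=N$, and pick $x\notin Q_1\cup\dots\cup Q_{i-1}$. Then $F(\{x\})$ begins with $i-1$ zeros followed by a one. Every $S\in A(\{x\})$ produces these same answers, and hence is asked the same queries $Q_1,\dots,Q_i$. The zeros force $S\subseteq Q_i$, so the $i$-th answer says that

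$$\min\{|S|,\ell\}=1. \tag{2}$$

By deniability, at least δ of these sets $S$ avoid $x$. They are subsets of $U(\{x\})\setminus\{x\}$, which by accuracy has at most $\Delta-1$ elements. By (2) they are nonempty, so $\delta\le2^{\Delta-1}-1$. If $\ell\ge2$, then by (2) they are singletons, so $\delta\le\Delta-1$. □

Since $\delta+1\ge(\delta+1)/\ell$, this proves (1) in full. The printed statement of the earlier theorem also contains the condition "$\delta\le\ell$", apparently a misprint for $\ell\le\delta$. Theorem 2 assumes no relation between the parameters, so it covers either reading.

**Remark (tightness).** For $2\le\ell<\delta$ and $(\delta+1)\mid n$, Theorems 1 and 2 show that the optimal accuracy is exactly $\delta+1$. For $\ell=1$, the proof bounds the integer $|U(\{x\})|$ from below, so it gives $\Delta\ge\lceil\log(\delta+1)\rceil+1$. This value is attained under the conditions of the extension in Section 4.

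**Remark (monotonicity).** Removing this hypothesis matters even for the adaptive version of GROUPING in Anonymous (2026). That version tests the union of the remaining groups, and then locates a positive group by binary search. Take $D\ge2$ and four groups, and let the search always query the left half. A single defective in the third group gives feedback beginning $(1,0,1)$. Adding a defective in the second group changes this to $(1,1,0)$. The algorithm is therefore not monotonic, but Theorem 2 applies to it.

**Remark (the empty set).** Accuracy at $S=\emptyset$ is part of the original definition. The earlier proof also relies on it, in taking the δ sets to be nonempty and the feedback of singletons to be nonzero. Without it, (1) would be false. For $n=D=4$, the algorithm that asks nothing is 8-deniable and has $|U(S)|\le4|S|$ for every nonempty $S$. Yet 4 is smaller than both $\log 9+1$ and $9/2$, the bounds in (1) for $\ell=1$ and $\ell=2$.

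## 6 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

The lower bound for deniable group testing follows from a single test: the one that completes the coverage of the population when every answer is 0. In the parameter ranges stated above, the resulting bounds are exact, and adaptivity does not improve accuracy.

Like the original theorem, ours concerns deterministic algorithms and worst-case accuracy. Its hard input has just one defective, so it does not address average-case accuracy or settings in which many defectives are promised. We have also not determined the optimal accuracy for all parameters, or the fewest tests needed to achieve it.
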